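# Trade among moral agents with two-sided information asymmetries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two *homo moralis* agents choose asks and bids before learning who will sell, and trade at the ask whenever it does not exceed the bid. Rivero-Wildemauwe (2025) showed that any degree of morality in $(0,1)$ leaves only efficient pure equilibria when one side has two types, the other has one, and all trades are desirable. I show that, under independent private values, every equilibrium is efficient for arbitrary compactly supported distributions on both sides. Strategies may be random, the two degrees of morality in $(0,1)$ may differ, and some trades may be undesirable. The equilibrium set does not depend on these degrees, and it is non-empty exactly when selfish traders have an efficient equilibrium. With interdependent values, continuous primitives, a positive signal density and strictly positive surplus, every symmetric equilibrium is efficient. I give conditions that extend this to all equilibria, and a counterexample without them. Finally, for an uninformed buyer facing both desirable and undesirable qualities, I determine when an efficient equilibrium exists.

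**JEL codes:** C72; C78; D82; D91

**Keywords:** bilateral trade; two-sided private information; *homo moralis*; equilibrium selection; adverse selection

## 1 Introduction

Private information prevents mutually beneficial trade. It may drive good products out of the market (Akerlof, 1970), and when both parties hold it, it may defeat every voluntary and unsubsidised trading rule (Myerson and Satterthwaite, 1983). These conclusions concern agents who care only about their own payoff. A *homo moralis* (Alger and Weibull, 2013) also gives some weight, her *degree of morality*, to the payoff she would receive if her partner behaved as she does.

Rivero-Wildemauwe (2025), henceforth RW, places two such agents in a simultaneous-offer game whose roles are assigned by a fair coin. His main finding is that, when all trades are desirable, any degree of morality strictly between zero and one removes every inefficient pure equilibrium. He proves this for equally moral agents in two models, one with two buyer valuations and one with two product qualities. In a third model, where the low quality should not be traded, efficiency requires a high degree of morality.

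This paper makes three contributions. Throughout, degrees of morality lie in $(0,1)$ and may differ, and agents may randomise.

The first and main one concerns independent private values. Both sides may hold private information, drawn from arbitrary compactly supported distributions, and cost may exceed valuation. I show that every equilibrium is efficient and gives the agents equal *ex-ante* payoffs. I also identify the equilibrium set. It consists of the equilibria between selfish agents in which each strategy would be efficient if both used it. Morality therefore selects efficient equilibria in this setting but never creates one. If selfish agents have no efficient equilibrium, moral agents have no equilibrium at all.

Secondly, I allow for interdependent values and correlated signals, assuming continuous primitives, a positive signal density and strictly positive surplus. Every equilibrium is then either efficient or of one particular asymmetric form. That form is impossible if the buyer knows her valuation, if signals are independent and costlier goods are better, or if both degrees of morality are at least $1/2$. A two-quality example shows that it can occur otherwise, so RW's conclusion does not follow from desirability alone.

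Thirdly, I consider an uninformed buyer and a general distribution of desirable and undesirable qualities. I give necessary and sufficient conditions for an efficient equilibrium to exist. With a continuum of qualities they can fail for every degree of morality below one.

The closest reference is RW. I take from it the game and the idea of moving an ask and a bid together, so that a moral gain costs almost nothing. With finitely many prices there is always room for such a move. With arbitrary distributions there need not be, and selfish sealed-bid bargaining is known to have many equilibria with continuously distributed offers (Chatterjee and Samuelson, 1983; Leininger, Linhart and Radner, 1989). The main new step is a local pooling argument that needs no regularity of the strategies.

Other work on *homo moralis* in bargaining includes Juan-Bartroli and Karagözoğlu (2024) on the Nash demand game, Juan-Bartroli and Rivero-Wildemauwe (2025) on the ultimatum game, and the lemons experiment of Alger and Rivero-Wildemauwe (2024). Bomze, Schachinger and Weibull (2021) show that symmetric equilibria between partly moral players may fail to exist even in finite games. Kucuksenel (2012) studies mechanism design with altruistic agents. I am not aware of an earlier characterisation for moral traders with private information on both sides.

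Section 2 sets out the model and a benchmark. Section 3 treats private values and Section 4 interdependent values. Section 5 discusses the results. Proofs are in the Appendix.

## 2 Framework

The *Seller* observes a signal $s\in S$ and the *Buyer* a signal $t\in T$, where $S$ and $T$ are compact metric spaces. The marginal distributions $F$ and $G$ have full support. The joint distribution is $f(s,t)F(ds)G(dt)$, with $f$ continuous and strictly positive. The cost $r(s,t)$ and the valuation $v(s,t)$ are continuous and strictly positive, and $g=v-r$ is the surplus from trade.

In the *contingent game*, the *Seller* names an ask $x\ge0$ and the *Buyer* simultaneously names a bid $y\ge 0$. They trade at price $x$ if $x\le y$. Otherwise both get zero.

Each of two players is the *Seller* with probability $1/2$ and plans for both roles in advance. A strategy is a pair $(A,B)$ of compactly supported probability measures on $S\times\mathbb R_+$ and $T\times\mathbb R_+$, with first marginals $F$ and $G$. They describe the ask and the bid made after each signal. The contingent payoffs and their sum are

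$$\pi^s(A,B)=\iint_{x\le y} f\,(x-r)\,dA\,dB,\qquad \pi^b(A,B)=\iint_{x\le y} f\,(v-x)\,dA\,dB,\qquad W=\pi^s+\pi^b .$$

For $\{i,j\}=\{1,2\}$, write $M_i=\pi^s(A_i,B_j)+\pi^b(A_j,B_i)$ and $W_i=W(A_i,B_i)$. A player with degree of morality $\kappa_i\in[0,1)$ has utility $\frac12[(1-\kappa_i)M_i+\kappa_iW_i]$. Equivalently, she maximises

$$M_i+\theta_iW_i,\qquad \theta_i=\frac{\kappa_i}{1-\kappa_i}.\tag{1}$$

The material term $M_i$ comes from *actual* trades with her partner. The moral term $W_i$ comes from *hypothetical* trades between her own asks and her own bids. Equilibrium means Nash equilibrium, and statements about asks, bids and trades hold almost surely.

A random strategy is thus evaluated against an independent copy of itself. Since (1) is affine in each of $A_i$ and $B_i$, it suffices to check pure deviations. In particular, RW's pure equilibria are equilibria here.

### 2.1 Benchmark: Selfish agents

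Let $W^*=\mathbb E[\max\{g,0\}]$. A profile is *efficient* if $W(A_1,B_2)=W(A_2,B_1)=W^*$.

**Definition 2.1.** Player $i$'s strategy is *self-efficient* if $W_i=W^*$. The set $\mathcal E$ consists of the equilibria for $\kappa_1=\kappa_2=0$ in which both strategies are self-efficient.

**Proposition 2.2.** *Consider the bilateral trade game with $\kappa_1,\kappa_2\in[0,1)$.*

1. *An equilibrium in which both strategies are self-efficient is efficient, and $M_1=M_2=W^*$.*
2. *Every profile in $\mathcal E$ is an equilibrium.*
3. *$\mathcal E$ is non-empty if and only if the contingent game between selfish agents has an efficient equilibrium.*

The question for the next two sections is whether moral agents have any equilibria outside $\mathcal E$.

## 3 Asymmetric information: Heterogeneous costs and valuations

Values are *independent and private* if $S$ and $T$ are compact subsets of $(0,\infty)$, $f\equiv1$, $r=s$ and $v=t$. No other restriction is placed on $F$ and $G$. They may have atoms or singular parts, and their supports may overlap.

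**Proposition 3.1.** *Consider the bilateral trade game with independent private values and $\kappa_1,\kappa_2\in(0,1)$. The set of equilibria is exactly $\mathcal E$. In particular, every equilibrium is efficient and gives both players the same ex-ante payoff.*

RW's Proposition 3.3 is the efficiency statement for one cost, two valuations above it, pure strategies and $\kappa_1=\kappa_2$.

For intuition, suppose that a player's asks and bids are spread smoothly over a price interval of length $h$, and that the corresponding types ought to trade. Moving all these offers to the midpoint creates hypothetical trades of probability of order $h^2$. Each type was already optimising, so the cost of displacing the types is of smaller order. The deviation therefore pays however small $\kappa_i$ is. The proof must also cover singular distributions of offers and players who use different prices.

**Corollary 3.2.** *Under the assumptions of Proposition 3.1, an equilibrium exists if and only if the selfish contingent game has an efficient equilibrium. None exists if $S\cap T$ contains a non-degenerate interval.*

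The last case includes the environment of Myerson and Satterthwaite (1983). Undesirable trades do not by themselves preclude existence, however. Let the cost be uniform on $\{1,3\}$ and the valuation uniform on $\{2,4\}$. The profile in which both players ask $2$ and $3$ and bid $2$ and $3$, respectively, belongs to $\mathcal E$.

## 4 Asymmetric information: Adverse selection

I now return to the general model, in which each party's signal may matter for the other's payoff.

### 4.1 Desirable trade

**Definition 4.1.** A profile is *segregated* if there are a price $p$ and a labelling $i,j$ of the players such that:

- $j$'s asks are at most $p$ and her bids are at least $p$;
- $i$'s bids are strictly below $p$ and her asks are at least $p$.

**Proposition 4.2.** *Consider the bilateral trade game with $g>0$ on $S\times T$ and $\kappa_1,\kappa_2\in(0,1)$.*

1. *Every equilibrium either belongs to $\mathcal E$ or is segregated. In particular, every symmetric equilibrium is efficient.*
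2. *The set of equilibria is exactly $\mathcal E$ under any one of the following conditions:*
   - *(a) $v$ depends only on $t$;*
   - *(b) $f\equiv 1$, $S\subset\mathbb R$, $r$ is strictly increasing in $s$, and $v$ is non-decreasing in $s$;*
   - *(c) $\kappa_1,\kappa_2\ge 1/2$.*
3. *In every profile of $\mathcal E$, all asks equal one common price. The set $\mathcal E$ is non-empty if and only if $\max_s\mathbb E[r\mid s]\le\min_t\mathbb E[v\mid t]$.*

RW's Proposition 4.3 follows from parts 2(b) and 3 with two qualities and an uninformed buyer. Some condition is needed in part 2.

**Proposition 4.3.** *Let the buyer be uninformed, and let $(r,v)$ equal $(1,21)$ or $(2,3)$ with equal probabilities. All trades are desirable, but there is an inefficient pure equilibrium whenever $\kappa_1\le1/6$.*

In this equilibrium Player 2 offers the inferior good at a high price. Player 1 cannot raise her bid to meet her own asks without buying it.

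### 4.2 Socially undesirable trade

Let the buyer be uninformed, so that $T$ is a single point. Assume that $S_+=\{g>0\}$ and $S_-=\{g<0\}$ both have positive probability, and that $\{g=0\}$ is null. Let $r^*$ be the essential supremum of $r$ on $S_+$.

**Proposition 4.4.** *Consider this game with $\kappa_1,\kappa_2\in(0,1)$, and let $\kappa=\min\{\kappa_1,\kappa_2\}$. An efficient equilibrium exists if and only if*

$$(1-\kappa)r^*+\kappa v\le r\ \text{ a.s. on }S_-\qquad\text{and}\qquad \mathbb E\big[(r^*-r)^+;S_-\big]\le\mathbb E\big[v-r^*;S_+\big].\tag{2}$$

With RW's two qualities, (2) requires $\kappa\ge (r_h-r_l)/(r_h-v_l)$ and a probability of high quality of at least $(r_h-r_l)/(v_h-r_l)$. These are the thresholds in his Proposition 4.5.

With a continuum of qualities there may be no threshold below one. Let $s$ be uniform on $[1,3]$, with $r=s$ and $v=\frac32s-1$. Then $r^*=3$, and for every $\kappa<1$ the first condition fails at qualities just below $2$. Selling such a good is profitable and destroys almost no surplus.

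## 5 Discussion

Under independent private values, the selection effect found by RW needs neither few types, nor one-sided information, nor desirability of all trades. The positive morality threshold in his third model thus depends on the interdependence of values. Interdependence can also sustain inefficiency when every trade is desirable.

The results have three limits. First, they concern exact equilibria with a continuum of prices and trade at the ask, and such equilibria may fail to exist. Second, I do not study the different game in which a player draws a pure strategy by lottery and universalises only the realised draw. Third, Proposition 4.4 says when an efficient equilibrium exists, but does not describe the other equilibria.

One quantitative question remains open. The least degree of morality beyond which every equilibrium is efficient in all environments of Section 4.1 lies between $1/6$ and $1/2$. I have not determined it.

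## Appendix A. Appendix to Section 2

**Proof of Proposition 2.2.** (1) By copying her partner, Player $i$ obtains $(1+\theta_i)W_j$. If $W_1=W_2=W^*$, this gives $M_i\ge W^*$ for both players. Since $M_1+M_2=W(A_1,B_2)+W(A_2,B_1)\le2W^*$, equality holds throughout.

(2) In $\mathcal E$, each strategy maximises both terms of (1).

(3) If $(A,B)$ is an efficient equilibrium of the selfish contingent game, the profile in which both players use it is in $\mathcal E$. Conversely, for a profile in $\mathcal E$, the pair $(A_1,B_2)$ is an equilibrium of that game, and it is efficient by (1). ∎

The remaining lemmas of this appendix serve both Sections 3 and 4. Fix an equilibrium with $\kappa_1,\kappa_2\in(0,1)$, and use the following notation.

- $\mu_i$ and $\nu_i$ are the distributions of $i$'s asks and bids, and $\underline y_i$ and $\bar y_i$ are the least and greatest points of $\operatorname{supp}\nu_i$.
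- $\mu=\mu_1+\mu_2$ and $\nu=\nu_1+\nu_2$. The measure $\sigma$ is $\nu$ plus Lebesgue measure.
- $N$ is the countable set of atoms of $\mu+\nu$.
- $f_0=\min f$, and $C$ denotes constants that depend only on the primitives and the equilibrium.

Holding the other half of $i$'s strategy fixed, the values of an ask and of a bid are

$$V_i(s,x)=\int_{y\ge x} f\,(x-r)\,dB_j+\theta_i\int_{y\ge x} fg\,dB_i,\qquad H_i(t,y)=\int_{x\le y} f\,(v-x)\,dA_j+\theta_i\int_{x\le y} fg\,dA_i .$$

For $x<x'$ and $y<y'$,

$$V_i(s,x')-V_i(s,x)=(x'-x)\int_{y\ge x'}f\,dB_j-\int_{x\le y<x'}f\,(x-r)\,dB_j-\theta_i\int_{x\le y<x'}fg\,dB_i,\tag{3}$$

$$H_i(t,y')-H_i(t,y)=\int_{y<x\le y'}f\,(v-x)\,dA_j+\theta_i\int_{y<x\le y'}fg\,dA_i.\tag{4}$$

**Lemma A.1.** *In any best response, almost every ask maximises $V_i(s,\cdot)$ and almost every bid maximises $H_i(t,\cdot)$. In the fixed equilibrium, this holds at every point of $\operatorname{supp}A_i$ or $\operatorname{supp}B_i$ whose price is outside $N$.*

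*Proof.* The function $V_i(s,\cdot)$ is left-continuous and $H_i(t,\cdot)$ is right-continuous. If a positive mass of asks were suboptimal, a positive mass would prefer the same rational price, and moving them there would raise (1). The same applies to bids. The last claim follows by taking limits, since both functions are continuous in the signal and jointly continuous at prices outside $N$. ∎

For each $n$, cover $S$ and $T$ by finitely many closed cells of diameter at most $1/n$. To each player $k$ and cell $E\subset S$, attach the compact set

$$\{x:(s,x)\in\operatorname{supp}A_k\text{ for some }s\in E\}.$$

Do the same for $B_k$ and the cells of $T$. Call these the *sets of level $n$*.

I use the differentiation theorem for measures on the line. If $\xi$ is a locally finite Borel measure, then for $\mu$-almost every $z$ the ratio $\xi(I)/\mu(I)$ converges as intervals $I\ni z$ shrink to $z$. The limit is the finite density of the $\mu$-absolutely continuous part of $\xi$. The intervals need not be centred at $z$.

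Hence $\mu$-almost every $z\notin N$ is *regular*, in the following sense. For open intervals $I$ that have $z$ as an endpoint and shrink to it:

- $\mu(I)>0$, and $\sigma(I)/\mu(I)$ stays bounded;
- $\mu_k(I)/\mu(I)\to\rho_k(z)$, where $\rho_k=d\mu_k/d\mu$, for $k=1,2$;
- $\mu((I\cap K)\setminus N)/\mu(I)\to1$ for every set $K$, of any level, that contains $z$.

Note that $\rho_k>0$ holds $\mu_k$-almost everywhere.

**Lemma A.2.** *Let $z$ be regular. There are intervals $Y_n=(l_n,m_n)$ with $l_n<m_n<z$ and $l_n\to z$, whose endpoints lie outside $N$ and in each $\operatorname{supp}\mu_k$ that contains $z$, such that:*

*(a) If $\rho_k(z)>0$, and $g$ is bounded below by a positive constant on the pairs in $\operatorname{supp}A_k\times\operatorname{supp}B_k$ with both prices near $z$, then $\nu_k(Y_n)=o(\sigma(Y_n))$.*

*(b) If $\rho_j(z)>0$ and $z<\bar y_i$, then $|Y_n|\le O(\nu_i(Y_n))+o(\sigma(Y_n))$.*

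*Proof.* (1) *Approximate indifference.* Fix $n$. Let $K$ be the intersection of the sets of level $n$ that contain $z$. Let $\mathcal U$ be an open interval around $z$, of length at most $1/n$, that meets no other set of level $n$.

By uniform continuity there are $\omega_n\to0$ with the following property. Changing the signal within a cell changes (3) by at most $\omega_n\sigma[x,x']$, and changes (4) by at most $\omega_n\mu[y,y']$.

Take $(s,x)\in\operatorname{supp}A_k$ with $x\in\mathcal U$, and take $p\in K\setminus N$. The set attached to a cell containing $s$ meets $\mathcal U$, so it contains $z$ and hence $p$. By Lemma A.1, $p$ is optimal for some signal in that cell. The same reasoning applies to $(t,y)\in\operatorname{supp}B_k$ with $y\in\mathcal U$. Thus, for $p'\in\mathcal U$ and $I$ the closed interval between $p$ and $p'$,

$$V_k(s,p')-V_k(s,p)\le\omega_n\sigma(I),\qquad H_k(t,p')-H_k(t,p)\le\omega_n\mu(I).\tag{5}$$

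(2) *Choice of the interval.* For $p<z$ close to $z$, the set $K\setminus N$ carries more than $9/10$ of $\mu(p,z)$. No atom then carries more than $1/10$. So the points $p'\in(p,z)$ with $\mu(p',z)/\mu(p,z)\in[\frac13,\frac23]$ carry at least $\frac13-\frac1{10}$ of the mass, and one of them lies in $K\setminus N$.

Iterating gives points $p_h\uparrow z$ in $(\mathcal U\cap K)\setminus N$ whose successive mass ratios lie in $[\frac13,\frac23]$. Suppose that $\sigma(p_h,p_{h+1})<\frac14\sigma(p_{h+1},z)$ for all $h$. Then $\sigma(p_h,z)/\mu(p_h,z)$ would grow by a factor of at least $6/5$ at each step, contrary to regularity. Hence there are consecutive points $l<m$ of this sequence such that $Y=(l,m)$ and $X=(m,z)$ satisfy

$$\sigma(X)\le4\sigma(Y),\qquad\mu(Y)\le2\mu(X).$$

Set $Y_n=Y$.

(3) *Pooling.* Let Player $k$ move her asks in $X$ and her bids in $Y$ to $m$. The change in (1) is the sum of the changes from the two separate moves, plus $\theta_k\Gamma_k$, where

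$$\Gamma_k=\iint_{x\in X,\ y\in Y}fg\,dA_k\,dB_k .$$

Indeed, these pairs trade after the joint move and after neither separate move. The deviation is unprofitable, so (5) gives

$$\theta_k\Gamma_k\le\omega_n\big[\sigma(X)\mu_k(X)+\mu(Y)\nu_k(Y)\big]\le6\omega_n\,\mu(X)\sigma(Y).\tag{6}$$

Under the hypothesis of (a), $\Gamma_k$ is at least a positive constant times $\mu_k(X)\nu_k(Y)$. Since $\mu_k(X)/\mu(X)\to\rho_k(z)>0$, part (a) follows.

For (b), apply (5) with $p=l$ and $p'=m$ to each signal $s$ with which $j$ asks a price in $X$. By (3),

$$f_0\,|Y|\,\nu_i[z,\infty)\le C\nu_i(Y)+\theta_j\int_{y\in Y}fg\,dB_j+\omega_n\sigma(Y).$$

Average this over $j$'s asks in $X$. The middle term becomes $\theta_j\Gamma_j/\mu_j(X)$, which is at most $o(\sigma(Y))$ by (6). Since $\nu_i[z,\infty)>0$, part (b) follows. ∎

Call $J=(\alpha,\beta)$ *admissible for $i$* if $0\le\alpha<\beta\le\bar y_i$ and one of the following holds:

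- **(D)** $g>0$ on $S\times T$.
- **(P)** There is $\eta>0$ such that $x-r(s,t)\ge\eta$ for all $t$ and all $(s,x)\in\operatorname{supp}A_i$ with $x\in J$.

**Lemma A.3.** *Let $J=(\alpha,\beta)$ be admissible for $i$.*

*(a) If $\nu_i(J)=0$, then $\mu_j(J)=0$. If also $\nu_i\{\alpha\}=0$, then $\mu_j\{\alpha\}=0$.*

*(b) If $g$ is bounded below by a positive constant on the pairs in $\operatorname{supp}A_i\times\operatorname{supp}B_i$ with both prices in $J$, then $\mu_i((J\cap\operatorname{supp}\nu_i)\setminus N)=0$.*

*Proof.* (1) I first show that no regular $z\in J\cap\operatorname{supp}\mu_i$ has both $\rho_j(z)>0$ and $\nu_i(Y_n)=o(\sigma(Y_n))$. At such a point, Lemma A.2(b) would give $|Y_n|=o(\sigma(Y_n))$, so that $\nu_j(Y_n)/\sigma(Y_n)\to1$.

Under (D), this contradicts Lemma A.2(a) for Player $j$. Under (P), take $(s,m_n)\in\operatorname{supp}A_i$. Lemma A.1 and (3) give, for large $n$,

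$$0\le V_i(s,m_n)-V_i(s,l_n)\le C|Y_n|+C\nu_i(Y_n)-\tfrac12f_0\eta\,\nu_j(Y_n)<0,$$

which is again a contradiction.

(2) *Part (b).* Suppose that $z\in J\cap\operatorname{supp}\nu_i$ is regular with $\rho_i(z)>0$. The bid $z$ is optimal for some $t$ with $(t,z)\in\operatorname{supp}B_i$. By (4), $\mu_i(z,z+h]=O(\mu_j(z,z+h])$ as $h\downarrow0$, so $\rho_j(z)>0$. Lemma A.2(a) gives $\nu_i(Y_n)=o(\sigma(Y_n))$, contradicting step (1).

(3) *Part (a), apart from atoms.* Let $\nu_i(J)=0$, so that $\nu_i[\beta,\infty)>0$. By step (1), $\mu_j$ vanishes on $(J\cap\operatorname{supp}\mu_i)\setminus N$.

Let $I$ be a component of $J\setminus\operatorname{supp}\mu_i$. Player $j$ can apply to her asks and bids in $I$ an increasing homeomorphism of $I$ that raises every point. This changes no actual or hypothetical trade, and no price she pays. It raises her revenue unless $\mu_j(I)=0$.

(4) *Part (a), atoms.* Suppose that $z\in[\alpha,\beta)$, $\nu_i[z,\beta)=0$ and $\mu_j\{z\}>0$. For small $\varepsilon$, let $\Delta$ be the set of pairs of an ask of $i$ and a bid of $j$ with $z\le y<x\le z+2\varepsilon$. Player $i$ does not gain by lowering her asks in $(z,z+2\varepsilon]$ to $z$, so (3) gives

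$$\iint_\Delta f\,(z-r)\,dA_i\,dB_j\le C\varepsilon\,\mu_i(z,z+2\varepsilon]=o(\varepsilon).$$

Under (P), $z-r\ge\eta-2\varepsilon$ on $\Delta$, so $\Delta$ has mass $o(\varepsilon)$. Under (D), Player $j$ does not gain by raising her bids in $[z,z+2\varepsilon]$ to $z+2\varepsilon$, so (4) gives $\iint_\Delta f\,(v-x)\,dA_i\,dB_j\le0$. Add the two inequalities. Since $z-r+v-x\ge\min g-2\varepsilon$, the mass of $\Delta$ is again $o(\varepsilon)$.

Now let $j$ map her asks and bids in $[z,z+2\varepsilon]$ affinely and increasingly onto $[z+\varepsilon,z+2\varepsilon]$. Her hypothetical trades and her customers are unchanged. Her revenue rises by at least $\varepsilon f_0\,\mu_j\{z\}\,\nu_i[\beta,\infty)$. Her additional purchases lie in $\Delta$ and cost $o(\varepsilon)$. The deviation is profitable, a contradiction. ∎

**Lemma A.4.** *Let $J=(\alpha,\beta)$ be admissible for $i$. Let $A'\le A_i$ and $B'\le B_i$ be measures carried by prices in $(\alpha,\beta]$ and $[\alpha,\beta)$ respectively, which agree with $A_i$ and $B_i$ at prices in $J$. If $g\ge\gamma>0$ on $\operatorname{supp}A'\times\operatorname{supp}B'$, then $(A'\otimes B')\{y<x\}=0$.*

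*Proof.* Suppose not, and let $\mu'$ and $\nu'$ be the price marginals. For $x$ with $\nu'[\alpha,x)>0$, let $y^*\le x$ be the greatest point in the support of the restriction of $\nu'$ to $[\alpha,x)$.

By Lemma A.3(b), $\mu'$-almost every ask is an atom of $\mu'$ or lies in $J\setminus\operatorname{supp}\nu_i$. We can therefore choose $x\in(\alpha,\beta]$ with $\nu'[\alpha,x)>0$ and

$$m:=\mu'\big((y^*,x]\cup\{x\}\big)>0.$$

For each $\delta>0$, a positive $B'$-mass of bids $y<x$ satisfies $\mu_j(y,x)<\delta$. There are three cases.

- If $y^*=x$, take the bids just below $x$.
- If $y^*<x$ and $\nu'\{y^*\}>0$, take the bids at $y^*$. Lemma A.3(a) gives $\mu_j(y^*,x)=0$.
- Otherwise $\alpha<y^*<x$ and $\nu_i[y^*,x)=0$. Lemma A.3(a) gives $\mu_j[y^*,x)=0$, so take the bids just below $y^*$.

Let $m'>0$ be the mass of the chosen bids. Raise those below $x-\varepsilon$ to $x-\varepsilon$, and lower the $A'$-asks at $x$ to $x-\varepsilon$. No hypothetical trade is lost. Every new one involves a pair from $A'\otimes B'$, and so has surplus at least $\gamma$.

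As $\varepsilon\downarrow0$, any loss on actual sales vanishes, because $\nu_j[x-\varepsilon,x)\to0$. The loss on actual purchases is at most $C\delta m'$. The limiting gain is thus at least $m'(\theta_if_0\gamma m-C\delta)$, which is positive for small $\delta$. ∎

## Appendix B. Appendix to Section 3

**Proof of Proposition 3.1.** By Proposition 2.2, it suffices to show that every equilibrium lies in $\mathcal E$. This follows from Lemmas B.3 and B.5 below. ∎

I first reduce to monotone strategies. Player $j$'s problem depends on $i$'s strategy only through $\mu_i$ and $\nu_i$. Given these marginals, the way $i$ assigns offers to types enters (1) only through the terms $-\mathbb E[r\,\nu_k[x,\infty)]$ and $\mathbb E[v\,\mu_k[0,y]]$, for $k=1,2$. By the rearrangement inequality, each is maximised by assigning higher offers to higher types. Rearranging both strategies in this way therefore preserves the equilibrium, the values $M_i$ and $W_i$, and whether the profile belongs to $\mathcal E$.

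So let $u$ and $w$ be independent and uniform on $(0,1)$, and let $r(u)$, $a_i(u)$, $v(w)$ and $b_i(w)$ be the quantile functions of $F$, $\mu_i$, $G$ and $\nu_i$. Put $\bar v=\max T$. For a deviation $(a,b)$, write $M_i(a,b)$ for its material term, and let

$$W^+(a,b)=\mathbb E[(v-r)^+;\,a\le b].$$

The symbols $\vee$ and $\wedge$ denote maximum and minimum.

**Lemma B.1.** *If $a\ge r$ is non-decreasing and $b\ge v$, both bounded and measurable, then $M_i(a,b)+\theta_iW^+(a,b)\le M_i+\theta_iW_i$.*

*Proof.* Let $\psi(t)=t\vee\sup\{a(u):r(u)\le t\}$, with $\sup\emptyset=0$. Define

$$a'=(1-\varepsilon)a+\varepsilon r,\qquad b'=(1-\varepsilon)(b\wedge\psi(v))+\varepsilon v .$$

If $r\le v$ and $a\le b$, then $a\le\psi(v)$, so $a'\le b'$. If $r>v$, monotonicity gives $a\ge\psi(v)$, so $a'>b'$. Hence $W(a',b')\ge W^+(a,b)$.

Since $v\le b'\le b$, the payoff from purchases does not fall. Since $r\le a'\le a$ and $a-a'=O(\varepsilon)$, the payoff from sales falls by at most $O(\varepsilon)$. The deviation $(a',b')$ is unprofitable, and the claim follows as $\varepsilon\downarrow0$. ∎

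**Lemma B.2.** *Let $\hat a_i=a_i\vee r$ and $\hat b_i=b_i\vee v$. Then $M_i(\hat a_i,\hat b_i)=M_i$ and $W^+(\hat a_i,\hat b_i)=W_i$. Moreover, almost surely:*

*(a) no hypothetical trade has $r>v$;*

*(b) if $r<v$ and $b_i<a_i$, then $a_i>v$;*

*(c) no actual sale is below cost, and no actual ask below the buyer's valuation is refused;*

*(d) no actual trade occurs at a price above $\bar v$;*

*(e) if $r<\bar v$, then $a_i\le\bar y_i$.*

*Proof.* We have $M_i(\hat a_i,\hat b_i)\ge M_i$ and $W^+(\hat a_i,\hat b_i)\ge W^+(a_i,b_i)\ge W_i$. By Lemma B.1 all three are equalities. They give (c), (b) and (a), respectively.

For $L\ge\bar v$, consider the capped strategy $a=r\vee(a_i\wedge L)$, $b=v\vee(b_i\wedge L)$. It retains every hypothetical trade with $r<v$, and

$$M_i(a,b)-M_i\ge\mathbb E[a_j-v;\,L<a_j\le b_i]-\mathbb E[a_i-L;\,L<a_i\le b_j].$$

By Lemma B.1 the left side is at most zero. Summing over the players gives $\sum_i\mathbb E[L-v;\,L<a_j\le b_i]\le0$. Applying this for $L>\bar v$ and letting $L\downarrow\bar v$ proves (d).

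Suppose that (e) fails. Then a mass $m>0$ of sellers has $r\le r_1<\bar v$ and $a_i>\bar y_i$, for some $r_1$. They make no hypothetical trade. Cap the strategy at $L=\bar v$, which costs nothing by (d), and raise to $\bar v$ the bids of the buyers with $v>\bar v-\delta$. Per unit mass of these buyers, the material loss is at most $\delta$, while $W^+$ rises by at least $m(\bar v-\delta-r_1)$. For small $\delta$ this contradicts Lemma B.1. ∎

**Lemma B.3.** *Both strategies are self-efficient.*

*Proof.* By Lemma B.2(a), it suffices to show that

$$Z=\{(u,w):r(u)<v(w),\ b_i(w)<a_i(u)\}$$

is null. Otherwise, choose a Lebesgue density point $(u_0,w_0)\in Z$ such that $a_i(u_0)\le\bar y_i$ and Lemma B.2(b) holds at $(u,w_0)$ for almost every $u$. Put $\alpha=b_i(w_0)$, $\beta=a_i(u_0)$ and $\eta=v(w_0)-r(u_0)>0$.

Let $A'$ be the part of $A_i$ with $u\le u_0$ and $a_i(u)>\alpha$. Let $B'$ be the part of $B_i$ with $w\ge w_0$ and $b_i(w)<\beta$. By monotonicity they contain all of $i$'s offers in $(\alpha,\beta)$, and $g\ge\eta$ on their supports.

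By Lemma B.2(b), the asks in $A'$ satisfy $a_i(u)>v(w_0)\ge r(u)+\eta$, so (P) holds. Lemma A.4 then says that $Z\cap\{u\le u_0,\ w\ge w_0\}$ is null. This is impossible at a density point. ∎

By Proposition 2.2, all four pairs $(a_k,b_l)$ are now efficient. Discarding a null set of $u$, I assume that each ask $a_k(u)$ maximises $V_k$ and trades efficiently with almost every buyer of either player. For $c<\bar v$, let $\phi(c)\ge c$ be the essential infimum of $v$ on $\{v>c\}$.

**Lemma B.4.** *Almost surely, $r<\bar v$ implies $a_1\vee a_2\le\phi(r)$.*

*Proof.* Fix $u_0$ with $r(u_0)<\bar v$, and label the players so that $x:=a_j(u_0)\ge a_i(u_0)$. Outside a null set of $u_0$,

$$\mu_j\{x\}>0,\quad\text{or else}\quad\nu_i\{x\}=0\ \text{ and }\ \mu_j[x,y]>0\text{ for all }y>x.\tag{7}$$

Let $\tau$ be the essential infimum of $v$ on $\{b_i\ge x\}$. By efficiency, $\tau\le\phi(r(u_0))$. Suppose that $x>\tau$.

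(1) If $a_i(u)>x$, then $u>u_0$ by monotonicity. I claim that also $r(u)\ge\tau$. Otherwise, all buyers with $v\ge\tau$ accept $a_i(u)$. They include all buyers of $i$ who accept $x$, and all buyers of $j$ with $v>r(u_0)$. Seller $u_0$ of Player $j$ would then strictly gain by asking $a_i(u)$.

(2) Take $\delta>0$ with $(1+\theta_i)\delta<x-\tau$, and let $\Omega=\{w:b_i(w)\ge x,\ v(w)<\tau+\delta\}$. By (7),

$$\Lambda:=\Pr\big(w\in\Omega,\ x\le a_j(u)\le b_i(w)\big)>0.$$

Starting from $(\hat a_i,\hat b_i)$, lower the bids on $\Omega$ to $x-\varepsilon$, and replace each ask $\hat a_i\le x$ by $r\vee(\hat a_i\wedge(x-\varepsilon))$. For small $\varepsilon$, Lemma B.1 applies. The material term rises by at least $(x-\tau-\delta)\Lambda-\varepsilon$.

A hypothetical trade with $r<v$ is lost only if $w\in\Omega$ and $a_i(u)>x$. By step (1), its surplus is below $\delta$. It also has $a_j(u)\ge x$, because $u>u_0$, and $a_j(u)\le b_i(w)$, by efficiency. So $W^+$ falls by at most $\delta\Lambda$. For small $\varepsilon$ this contradicts Lemma B.1. Hence $x\le\tau\le\phi(r(u_0))$. ∎

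**Lemma B.5.** *Each player's strategy maximises her material term.*

*Proof.* (1) *Bids.* By Lemma B.4, the strategy $(\hat a_i,v)$, which bids truthfully, is self-efficient. Truthful bids are materially optimal. So $(\hat a_i,v)$ is a best response with material term $M_i$, and in the equilibrium no buyer pays more than her valuation. It remains to show that $\hat a_i$ is materially optimal.

Write $Q(x)=\nu_j[x,\infty)$. Apply Lemma A.1 to $(\hat a_i,v)$. For almost every seller, with cost $r$ and ask $x=\hat a_i$, and for all $x'\ge r$,

$$(x-r)Q(x)\ge(x'-r)Q(x')-\theta_i\,\mathbb E[v-r;\ r<v<x'].\tag{8}$$

The last term vanishes if $x'\le x$ or $r\ge\bar v$. Asks below cost or above $\bar y_j$ yield no profit, and $Q$ is left-continuous. So we need only consider sellers with $r<\bar v$ and rational $x'\in(x,\bar y_j)$.

(2) *Sellers with $r\ge\bar v$, of either player, ask at least $\bar y_j$.* For $r>\bar v$ this follows from efficiency. If $r=\bar v$ has positive probability, those sellers earn nothing by Lemma B.2(d), so (8) gives $\bar y_j\le\bar v$. They ask at least $\bar v$ by Lemma B.2(c).

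(3) *On $\{r<\bar v\}$, the ask depends only on $q(r)=\Pr(v>r)$ and is the same for both players.* Such a seller trades with positive probability, so her ask $x$ is at least $r$. By efficiency and step (1), she earns $(x-r)q(r)$. Suppose that two sellers have the same $q$ and different asks. The one with the lower ask can copy the other. She earns more and loses no hypothetical trade with positive surplus, contradicting optimality.

(4) *Below any $x'<\bar y_j$ there are finitely many asks, after discarding a null set of sellers.* Sellers with different asks have different $q$, so their intervals $[r,\phi(r))$ are disjoint. If there were infinitely many asks, Lemma B.4 would give sellers with

$$r_n\to r_\infty\le x',\qquad 0\le x_n-r_n\le\phi(r_n)-r_n\to0.$$

Taking limits in (8), with the alternative ask $r_\infty+h$, yields

$$0\ge h\,\big[Q(r_\infty+h)-\theta_i\Pr(r_\infty<v<r_\infty+h)\big].$$

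This fails for small $h>0$, because $r_\infty<\bar y_j$.

(5) *Upward deviations.* Let $x_1<\dots<x_n$ be the asks below $x'$ that have positive mass, and put $x_{n+1}=x'$. By steps (2) and (3), they are common to both players. Fix $k\le n$ and $z\in(x_k,x_{k+1})$.

The difference $(z-r)Q(z)-(x_k-r)Q(x_k)$ is non-decreasing in $r$. So the sellers at $x_k$ for whom it is positive form an upper segment of those asking $x_k$. Starting from $(\hat a_i,v)$, let them ask $z$, and let the buyers with $v\ge x_k$ bid $v\vee z$.

Asks remain monotone. Purchases are unchanged, since $j$ has no asks in $(x_k,z]$. By Lemma B.4, $W^+$ remains $W^*$. Lemma B.1 therefore implies that the segment is null. Letting $z\uparrow x_{k+1}$ gives

$$(x_k-r)Q(x_k)\ge(x_{k+1}-r)Q(x_{k+1})$$

for almost every seller at $x_k$, and hence for every lower cost. Chaining these inequalities shows that almost no seller with an ask below $x'$ gains by asking $x'$. ∎

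**Proof of Corollary 3.2.** The first claim follows from Propositions 2.2 and 3.1. Suppose that an equilibrium exists and that $S\cap T$ contains an open interval. On that interval $\phi(r)=r$, so sellers ask their cost by Lemmas B.2(c) and B.4, and earn nothing. Sellers with slightly higher costs trade with positive probability, so a small mark-up is materially profitable. This contradicts Lemma B.5. ∎

## Appendix C. Appendix to Section 4

**Proof of Proposition 4.2.** Parts 1 and 3 follow from Lemmas C.1 and C.2, since a symmetric profile cannot be segregated. Part 2 then follows from Lemma C.3 and Proposition 2.2. ∎

The three lemmas assume $g>0$ on $S\times T$.

**Lemma C.1.** *An equilibrium is segregated unless both strategies are self-efficient.*

*Proof.* For either labelling of the players, Lemma A.3(a) on $(0,\underline y_j)$ gives

$$\mu_i[0,\underline y_j)=0.\tag{9}$$

Lemma A.4 on $(0,\bar y_k)$ shows that a hypothetical trade of Player $k$ can fail only if her ask exceeds $\bar y_k$. Both statements are trivial when the interval is empty.

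Label the players so that $\bar y_j\ge\bar y_i$ and, in case of equality, $\nu_j\{\bar y_j\}\ge\nu_i\{\bar y_j\}$. Suppose that $j$ has a mass $m>0$ of asks above $\bar y_j$. They trade with nobody.

- If $\nu_j\{\bar y_j\}>0$, move these asks and the bids at $\bar y_j$ to $\bar y_j+\varepsilon$. The moral gain is fixed and positive. The material loss is at most $C\mu_i(\bar y_j,\bar y_j+\varepsilon]$, which vanishes with $\varepsilon$.
- Otherwise $\nu\{\bar y_j\}=0$. Move these asks and the bids in $(\bar y_j-\delta,\bar y_j-\varepsilon)$ to $\bar y_j-\varepsilon$. As $\varepsilon\downarrow0$, the gain per unit mass of moved bids is at least $\theta_jf_0m\min g-C\mu_i(\bar y_j-\delta,\bar y_j)$. This is positive for small $\delta$.

So $j$'s strategy is self-efficient, and her asks are at most $p:=\underline y_j$.

If $i$'s strategy is not self-efficient, she has asks above $\bar y_i$. A bid of hers that is at least $p$ already accepts all of $j$'s asks. Raising it above all her own asks would bring a moral gain at no cost. Hence her bids are below $p$. By (9), her asks are at least $p$. ∎

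**Lemma C.2.** *An equilibrium with two self-efficient strategies has one common ask and belongs to $\mathcal E$. Such an equilibrium exists if and only if $\max_s\mathbb E[r\mid s]\le\min_t\mathbb E[v\mid t]$.*

*Proof.* By Proposition 2.2, every ask is at most $\underline y_1\wedge\underline y_2$. With (9), all asks equal $p=\underline y_1=\underline y_2$.

A player can combine any alternative asks with a bid above all asks. Her purchases and her moral term are unchanged. So her asks are materially optimal, which implies $p\ge\mathbb E[r\mid s]>0$.

She can also take any alternative bids $y$, replace them by $y\vee(p-\varepsilon)$, and ask $p-\varepsilon$. This yields the same purchases as those alternative bids, keeps the moral term, and costs $\varepsilon$ in revenue. So her bids are materially optimal, which implies $p\le\mathbb E[v\mid t]$.

The profile is therefore in $\mathcal E$, and the two bounds extend to all signals by continuity. Conversely, if $p$ satisfies both bounds, the profile in which all asks and bids equal $p$ is in $\mathcal E$. ∎

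**Lemma C.3.** *Under condition (a), (b) or (c), no equilibrium is segregated.*

*Proof.* Consider a segregated equilibrium. Player $j$ can lower any set of her bids to $p-\varepsilon$ and cap her asks at $p-\varepsilon$. This cancels the corresponding purchases and keeps her moral term. Its effect on her sales vanishes with $\varepsilon$. Hence

$$\int_{x\le y}f\,(v-x)\,dA_i\ge0\quad\text{for }B_j\text{-almost every }(t,y).\tag{10}$$

Setting all her offers equal to $p-\varepsilon$ shows likewise that $M_j\ge0$.

Player $i$ would gain morally by raising any bid above all asks. So (4) gives

$$\int_{x>y}f\,(v-x)\,dA_j<0\quad\text{for }B_i\text{-almost every }(t,y).\tag{11}$$

(1) *Condition (c).* By (11), some of $j$'s asks are refused, so $M_i\le M_i+M_j<2W^*$. Since $W_i=0$ and $i$ can copy $j$, we also have $M_i\ge(1+\theta_i)W^*$. Hence $\theta_i<1$, that is, $\kappa_i<1/2$.

(2) *Conditions (a) and (b).* I claim that $\mathbb E[v\mid t]<p$ for almost every $t$, and that $i$ never sells. Under (a), (11) gives $v(t)<p$, because $j$'s asks are at most $p$. Since $i$'s asks are at least $p$, (10) then rules out any sale by $i$.

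Under (b), the moral part of $V_j(s,\cdot)$ is constant on $[0,p]$, and that of $V_i(s,\cdot)$ is constant on $[p,\infty)$. Take two optimal pairs $(s,x)$ and $(s',x')$ of one player, with $x'<x$, and let $B$ describe her partner's bids. Adding the two optimality conditions gives

$$\int_{x'\le y<x}\big[r(s,t)-r(s',t)\big]\,dB\ge0 .$$

Thus $s\ge s'$ whenever $B$ has mass in $[x',x)$. By Fubini's theorem, almost every bid refuses only signals that are at least as high as those it accepts. Given $t$, the average valuation of refused goods is therefore at least $\mathbb E[v\mid t]$, and that of accepted goods is at most $\mathbb E[v\mid t]$. Now (11) gives $\mathbb E[v\mid t]<p$, and (10) again rules out any sale by $i$.

In both cases $\mathbb E[r]<\mathbb E[v]<p$. Player $i$ can always ask $p$ and earn $p-\mathbb E[r]>0$ with no moral loss, a contradiction. ∎

**Proof of Proposition 4.3.** Player 1 asks $12$ for both goods and bids $1$. Player 2 asks $1$ for the first good and $8$ for the second, and bids $12$. The second good is not traded when Player 2 sells, so the profile is inefficient.

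Both strategies are materially optimal in each role, and Player 2's is self-efficient. Only Player 1's deviations remain, and $\theta_1\le1/5$. A bid of at least $8$ lowers $M_1$ by at least $5/2$, while $\theta_1W_1\le21/10$. With a bid below $8$, each good that she trades hypothetically must have an ask below $8$. Conditional on that good, she loses more than $4$ and gains at most $20\theta_1\le4$. ∎

**Proof of Proposition 4.4.** Call the qualities in $S_+$ good and those in $S_-$ bad.

(1) *Necessity.* Take an efficient equilibrium. Each player's good asks are at most her partner's lowest bid, and her bad asks exceed almost every bid of her partner. They also exceed almost every bid of her own, since she could raise them at no cost.

Suppose that $\underline y_i\le\underline y_j$. Player $i$ can adopt $j$'s bids and ask $\underline y_j$ for good qualities. This strategy is self-efficient, leaves her purchases unchanged, and does not lower her revenue. So her equilibrium strategy must already be self-efficient, with good asks equal to $\underline y_j$. Hence $\underline y_1=\underline y_2=:p$. The argument now applies to both players, so all good asks equal $p$.

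Next, $p\ge r^*$. Otherwise a positive mass of good qualities is sold at a loss. Let $i$ move their asks and all her bids to one price $z$, and move her bad asks above $z$ and $\bar y_j$. If $j$'s bad asks have no atom at $\bar y_j$, take $z=\bar y_j+\varepsilon$. If they have one, then $\nu_j\{\bar y_j\}=0$ and $\bar y_j>p$, so take $z=\bar y_j-\varepsilon$. Her strategy remains self-efficient. As $\varepsilon\downarrow0$, she avoids the loss at vanishing cost, a contradiction.

Asking $p$ for bad qualities must be unprofitable, so $p-r+\theta_ig\le0$ almost surely on $S_-$.

Finally, a player can bid $p-\varepsilon$, ask $p-\varepsilon$ for good qualities, and ask $p$ for bad qualities with $r<p$. This strategy is self-efficient. It gives up her purchases in exchange for additional sales, so

$$\mathbb E[(p-r)^+;S_-]\le\mathbb E[v-p;S_+].$$

Both inequalities remain true when $p$ is lowered to $r^*$, which gives (2).

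(2) *Sufficiency.* Let both players bid $p=r^*$, ask $p$ for good qualities, and ask a price above $p\vee\max v$ for bad ones. The profile is efficient, and each player's objective (1) equals

$$\mathbb E[p-r;S_+]+\mathbb E[v-p;S_+]+\theta_iW^*.$$

Consider a pure deviation. If its bid is below $p$, it buys nothing and yields at most $\mathbb E[(p-r)^+]+\theta_iW^*$. By the second condition in (2), this is no improvement.

If its bid is at least $p$, purchases yield at most $\mathbb E[v-p;S_+]$. As a seller, each good quality contributes at most $p-r+\theta_ig$. A bad quality contributes at most zero if its ask exceeds $p$. Otherwise it contributes at most $p-r+\theta_ig$, which is non-positive by the first condition in (2). So the deviation is unprofitable. ∎
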